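# On the sample complexity of passively testing transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many dueling bandits algorithms assume weak stochastic transitivity (WST). A passive monitor watches duels that it does not choose and raises an alarm when they refute this assumption. We determine how many uniformly sampled duels a monitor needs if the preferences among $m$ arms are at a fixed distance $\delta$ from WST. For sufficiently small $\delta$ outside an explicit discrete set, and for large $m$, the optimal number at error level $\gamma\le1/10$ is $\Theta(m^{2-2/k}(\ln\gamma^{-1})^{1/k})$. This holds with and without the low noise assumption. If the monitor may trust that sampling is uniform, the integer $k$ is determined by Chebyshev polynomials. If it must avoid false alarms under every sampling strategy, $k$ is determined by losing streaks, and for small $\delta$ polynomially more duels are needed. Without the low noise assumption, the two exponents are $2-\Theta(\sqrt\delta)$ and $2-\Theta(\delta)$. With it, the second rate is attained by a polynomial-time monitor that does not know $\delta$.

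**Keywords** Dueling bandits · Stochastic transitivity · Sequential testing · Adaptive sampling · Minimax rates

## 1 Introduction

In the dueling bandits problem, a learner repeatedly selects two of $m$ arms and observes which of them wins a noisy comparison (Bengs et al. 2021). Ranking algorithms usually assume at least weak stochastic transitivity (WST), which says that a single ranking agrees with all pairwise preferences.

Haddenhorst et al. (2021) initiated the online testing of this assumption. In their *active* scenario, the test chooses the duels. In their *passive* scenario, it runs next to an unknown sampling strategy and must keep its error guarantee whatever that strategy does. They obtained nearly tight sample complexity bounds for the active scenario. For the passive one, they proved correctness and almost sure termination, and they studied the termination time empirically under uniform sampling. This leaves open how long one has to watch before a substantial violation of WST can be reported.

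We study this question under uniform sampling, for relations at a fixed distance $\delta$ from WST. We consider two kinds of monitors:

- A *black-box* monitor must control false alarms under every sampling strategy, as in the passive scenario.
- A *trusting* monitor must control them only under uniform sampling.

For both kinds we find the optimal sample complexity up to a constant factor, for large $m$ and all sufficiently small $\delta$ apart from a sequence of thresholds. It has order $m^{2-2/k}$ for an explicit integer $k$. Thus WST can be refuted while almost all pairs have never been compared.

The two kinds have different exponents, although they see the same data. For example, suppose that all winning probabilities lie outside $[0.4,0.6]$ and that every ranking contradicts at least a tenth of the preferences. Then a trusting monitor needs $\Theta(m^{4/3})$ duels and a black-box monitor needs $\Theta(m^{3/2})$. Under the low noise assumption, the optimal black-box rule is simple once a ranking has been certified: it checks how often a higher ranked arm that has lost its first $k-1$ duels against an opponent also loses the next one.

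After discussing related work (Sect. 2) and background (Sect. 3), we state the main theorem (Sect. 4). We then give the lower bounds, including a quadratic one for mildly non-uniform sampling (Sect. 5), and the matching monitors (Sects. 6 and 7). All proofs are in the appendix.

## 2 Related work

Iverson and Falmagne (1985) gave an asymptotic likelihood-ratio test of WST. Toyoda (2026) treats the reversed hypotheses when every pair is compared many times. Singh and Davidov (2026) test the fit of linear models, and Chatterjee and Bhattacharya (2026) study the number of cyclic triples in a fully observed random tournament.

The closest work is that of Haddenhorst et al. (2021). Their tests decide WST exactly, by first determining the directions of individual pairs. With their boundaries for the low noise case, this takes $\Omega(\ln m)$ duels of a pair. With high probability, no pair receives that many among $O(m^2)$ uniform duels. For the weaker goal of refuting a distant relation, an *active* test needs a number of duels independent of $m$ under low noise: one can run the acyclicity tester of Bender and Ron (2002) with repeated queries.

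Our results for trusting monitors use moment matching. This method was applied to positivity hypotheses by Juditsky and Nemirovski (2002) and Blanchard et al. (2018), and to repeated binary observations by Kania et al. (2025) and Aiyer and Shao (2026). Exponents arising from $k$-fold collisions appear in Raskhodnikova et al. (2009), and Chebyshev estimators in Wu and Yang (2019).

Tests for many arms that remain valid under adaptive sampling are studied by Imbens et al. (2026) and Sandoval et al. (2026), among others. Our main contributions concern this type of validity. They are a lower bound based on simulating intransitive data from a transitive relation, and monitors that match it although the ranking is unknown. The monitors borrow the dyadic decomposition of order matrices (Hazan et al. 2012), a peeling argument in the style of Alon and Kahale (1997), and the four-cycle criterion for quasirandomness (Chung et al. 1989).

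## 3 Theoretical background

### 3.1 Dueling bandits

Let $M=\binom m2$ and $L=\lceil\log_2m\rceil$. Arm $i$ beats arm $j$ with probability $q_{ij}=1-q_{ji}$, independently of the past. We describe $\mathbf Q=(q_{ij})$ by its *margins* $a_{ij}=2q_{ij}-1$. The *outcome* of a duel of the ordered pair $(i,j)$ is $+1$ if $i$ wins and $-1$ otherwise, so its mean is $a_{ij}$. A *sampling strategy* $\pi$ chooses each pair from the past observations, possibly at random. The strategy $\pi_{\rm u}$ chooses pairs independently and uniformly.

Fix $h\in[0,1/2)$ and put $\eta=2h$. Let $\mathcal Q_m^h$ be the set of relations with $|a_{ij}|>\eta$ for all $i\ne j$. For $h>0$ this is the *low noise assumption*.

For a batch of duels, $n_{ij}$ denotes the number of duels of $\{i,j\}$ and $y_{ij}$ the sum of the outcomes of $(i,j)$. We write $n(I,J)$, $y(I,J)$ and $a(I,J)$ for sums over $I\times J$.

### 3.2 Violations of WST

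A *ranking* is a permutation $r$ of $[m]$, and $i$ is *above* $j$ if $r_i<r_j$. Let $E_r=\{(i,j):r_i<r_j\}$. A relation in $\mathcal Q_m^h$ is WST if and only if some ranking $r$, its *true ranking*, satisfies $a_{ij}>\eta$ on $E_r$. These relations form the set $\mathcal Q_m^h(\mathrm{WST})$. Define

$$
\operatorname{dist}(\mathbf Q)=\min_r\frac1M\sum_{(i,j)\in E_r}\ell(a_{ij}),\qquad
\ell(a)=\begin{cases}\mathbf 1\{a<0\},&h>0,\\ \max\{-a,0\},&h=0.\end{cases}
$$

For $h>0$ this is the fraction of preferences that must be reversed, that is, the normalized index of Slater (1961). For $h=0$, where margins can be arbitrarily small, it is the average $\ell_1$-distance of the margins from WST.

## 4 Passive transitivity testing

**Definition 4.1** A **monitor** is a possibly randomized stopping time $T$, its alarm time, for the sequence of pairs and outcomes. It is **black-box** at level $\gamma$ if

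$$\mathbb P_{\mathbf Q,\pi}(T<\infty)\le\gamma\quad\text{for all }\mathbf Q\in\mathcal Q_m^h(\mathrm{WST})\text{ and all }\pi .$$

It is **trusting** if this holds for $\pi=\pi_{\rm u}$. It **detects distance $\delta$ within $N$ duels** if $\mathbb P_{\mathbf Q,\pi_{\rm u}}(T\le N)\ge1-\gamma$ for all $\mathbf Q\in\mathcal Q_m^h$ with $\operatorname{dist}(\mathbf Q)\ge\delta$. The least such $N$ over black-box monitors is $N^{\rm bb}$, and the least over trusting monitors is $N^{\rm tr}$.

Haddenhorst et al. (2021) consider strategies that sample every pair infinitely often. This gives the same black-box monitors, since any strategy can switch to $\pi_{\rm u}$ after an arbitrarily long time.

Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. Let $c_k=(1-\eta)^k(k-1)^{k-1}/k^k$, which is the maximum of $(a-\eta)(1-a)^{k-1}$ on $[\eta,1]$. Put

$$
P_k^{\rm tr}(a)=\frac12+\frac12\,\mathcal T_k\Big(\frac{1+\eta-2a}{1-\eta}\Big),\qquad
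P_k^{\rm bb}(a)=1-\frac{(a-\eta)(1-a)^{k-1}}{c_k}.
$$

Both polynomials map $[\eta,1]$ into $[0,1]$ and are decreasing on $[-1,\eta]$. For $\star\in\{\rm tr,bb\}$ define the thresholds

$$\theta_k^\star=\sup_{\eta<x\le1}\frac{\ell(-x)}{P_k^\star(-x)} .$$

They decrease strictly to $0$ in $k$, and $\theta_k^\star=1/P_k^\star(-\eta)$ if $h>0$. By construction,

$$\ell(a)\le\theta_k^\star P_k^\star(a)\quad\text{whenever }\eta<|a|\le1.\tag{1}$$

**Theorem 4.2** *There is an absolute constant $k_0$ for which the following holds. Let $h\in[0,1/2)$, $\delta\in(0,1/2)$, $\star\in\{\rm tr,bb\}$ and $k\ge3$ satisfy $\theta_k^\star<\delta<\theta_{k-1}^\star$. If $h=0$ and $\star={\rm bb}$, assume $k\ge k_0$. Then there are $c,C>0$, depending only on $h$ and $\delta$, such that*

$$c\,m^{2-2/k}(\ln\gamma^{-1})^{1/k}\le N^\star\le C\,m^{2-2/k}(\ln\gamma^{-1})^{1/k}$$

*for all $\gamma\in(0,1/10]$ and $m\ge m_0(h,\delta,\gamma)$.*

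The theorem follows from Theorems 5.1, 6.1, 6.3 and 7.1. For $h=0.1$ the first thresholds are as follows, and $\delta=0.1$ gives the example from the introduction.

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\theta_k^{\rm tr}$ | 0.250 | 0.074 | 0.020 | 0.006 |
| $\theta_k^{\rm bb}$ | 0.250 | 0.116 | 0.059 | 0.031 |

**Corollary 4.3** *Let $e^\star=\lim_{m\to\infty}\ln N^\star/\ln m$, and let $\delta\to0$ avoiding the thresholds. For $h=0$,*

$$2-e^{\rm tr}\sim(3.01\ldots)\sqrt\delta,\qquad 2-e^{\rm bb}\sim(12.95\ldots)\,\delta .$$

*For fixed $h>0$,*

$$2-e^{\rm tr}\sim\frac{2\operatorname{arcosh}\frac{1+3\eta}{1-\eta}}{\ln\delta^{-1}},\qquad 2-e^{\rm bb}\sim\frac{2\ln\frac{1+\eta}{1-\eta}}{\ln\delta^{-1}} .$$

*In both cases, $e^{\rm tr}<e^{\rm bb}$ for all sufficiently small such $\delta$.*

From now on, $\gamma\le1/10$, $\delta\in(0,1/2)$, and $m$ is sufficiently large. Constants $c,C$ depend only on $h,\delta,k$. Terms $o(1)$ refer to $m\to\infty$ with the other parameters fixed, uniformly in $\mathbf Q$ and $\pi$. We abbreviate $N_k=m^{2-2/k}(\ln\gamma^{-1})^{1/k}$.

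## 5 Lower bounds for passive testing

**Theorem 5.1** *If $h\in[0,1/2)$, $\star\in\{\rm tr,bb\}$, $k\ge3$ and $\delta<\theta^\star_{k-1}$, then $N^\star\ge cN_k$.*

To prove this, we draw the margins independently from a distribution that puts some mass on a negative value. A trusting monitor is deceived if the first $k-1$ moments equal those of a distribution on $(\eta,1)$.

Much less is needed to deceive a black-box monitor. It suffices that the posterior mean of a margin stays above $\eta$ after any $k-2$ duels. We then construct a transitive relation with only two margins, together with an adaptive strategy that revisits the two types of pairs at different rates. Its data look like uniform samples from the intransitive relation, apart from a number of duels of order $N^k/M^{k-1}$.

The same construction explains why we measure detection under uniform sampling.

**Theorem 5.2** *Let $h\in(0,1/14)$. For every black-box monitor there are a relation $\mathbf Q\in\mathcal Q_m^h$ with $\operatorname{dist}(\mathbf Q)\ge\delta$ and a strategy $\pi$ such that $\mathbb P_{\mathbf Q,\pi}(T\le cm^2)<1-\gamma$. Here $\pi$ samples pairs independently from a fixed distribution whose probabilities differ by a factor of at most $2$.*

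## 6 Optimal monitors

### 6.1 Trusting monitors

Observe $mL^2$ duels, and let $\hat r$ be a ranking that agrees with as many of them as possible. Then start counting duels afresh. Write $P_k^{\rm tr}(a)=\sum_{j=0}^kp_ja^j$. When a pair in $E_{\hat r}$ completes $k$ duels with outcomes $X_1,\dots,X_k$, record $\sum_jp_jX_1\cdots X_j$. Raise the alarm if the first $K=\lceil C\ln\gamma^{-1}\rceil$ recorded values have average at least $(1+\delta/\theta_k^{\rm tr})/2$.

**Theorem 6.1** *If $h\in[0,1/2)$, $k\ge3$ and $\delta>\theta_k^{\rm tr}$, this is a trusting monitor that detects distance $\delta$ within $O(N_k)$ duels.*

### 6.2 Black-box monitors under low noise

An adaptive strategy can concentrate its repeated duels on the few pairs that an estimated ranking gets wrong. We therefore first find a large set of pairs that are *all* ordered correctly. Let $h>0$ and

$$t=mL^{16},\qquad\lambda=t/M,\qquad w=\lceil m/L^2\rceil,\qquad g=\eta\lambda w/16 .$$

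We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. A batch of $t$ duels is *balanced* if $\|\mathbf n-\lambda\mathbf 1\mathbf 1^\top\|\le L^{-7}\lambda m$ and every arm takes part in at most $2\lambda m$ duels.

**Algorithm 1** (certification of pairs)

1. Observe a batch of $t$ duels. Let $\hat{\mathbf S}$ maximize $\langle\mathbf y,\mathbf S\rangle$ over matrices with zero diagonal, entries in $[-1,1]$ and $\|\mathbf S\|_*\le Lm$. Let $\hat r$ order the arms by decreasing row sums of $\hat{\mathbf S}$.
2. Let the *windows* $W_i^+$ and $W_i^-$ consist of the $w$ arms directly below and directly above $i$ in $\hat r$. Ignore a window if there are fewer than $w$ such arms.
3. Observe a second batch of $t$ duels. Give up, never raising an alarm, unless both batches are balanced and every arm has between $\lambda w/2$ and $2\lambda w$ duels with each of its windows in the second batch.
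4. Using the second batch, remove each arm $i$ with $y(i,W_i^+)<4g$ or $y(i,W_i^-)>-4g$. Then repeatedly remove any arm that has more than $g$ duels with removed arms.
5. Raise the alarm if more than $w$ arms were removed. Otherwise return the set $E$ of pairs $(i,j)$ of remaining arms with $\hat r_j-\hat r_i>2(L+1)w$.

A returned set $E$ contains all but $o(M)$ pairs of $E_{\hat r}$.

**Proposition 6.2** *Let $h>0$.*

(a) *For $\mathbf Q\in\mathcal Q_m^h(\mathrm{WST})$ and any $\pi$, the probability that Algorithm 1 raises the alarm or returns a pair with negative margin is $o(1)$.*

(b) *For any $\mathbf Q$ and $\pi=\pi_{\rm u}$, it gives up with probability $o(1)$.*

**Algorithm 2** (streak monitor)

1. Run Algorithm 1. If it returns $E$, start counting duels afresh.
2. For every $k\ge1$, when a pair in $E$ completes its $k$-th duel, record the value of order $k$
$$\psi_k=(\eta-X_k)\,\mathbf 1\{X_1=\dots=X_{k-1}=-1\}.$$
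3. Raise the alarm once, for some $k$ and $K$, the first $K$ values of order $k$ sum to at least $\sqrt{2K\ln(8k^2K^2/\gamma)}$.

For a pair with margin $a>\eta$, the value $\psi_k$ has nonpositive mean given all earlier outcomes. This makes the test valid under adaptive sampling. Its power comes from the identity

$$\mathbb E\psi_k=2^{1-k}c_k\big(P_k^{\rm bb}(a)-1\big),\tag{2}$$

which holds for $k$ independent duels with margin $a$.

**Theorem 6.3** *Let $h>0$. Algorithm 2 is a black-box monitor that runs in polynomial time and does not use $\delta$. For every $k\ge2$ and $\delta>\theta_k^{\rm bb}$, it detects distance $\delta$ within $2mL^{16}+CN_k$ duels.*

## 7 Black-box monitoring without low noise

For $h=0$, large parts of the true ranking may be impossible to learn. We instead split the arms into boundedly many classes by the regularity lemma, and join two classes by an arc if one clearly beats the other on average.

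Call an arc *deep* if its ends are also joined by a directed path of length three. Across a deep arc, the order of individual pairs can be certified, so the streak test of order $k$ applies. Across the other arcs we certify the order of most pairs in a large sample, which supports the test of order $k-1$. This weaker test may miss a little more distance. However, many arcs that are not deep force many pairs of classes without an arc, and those contribute almost no distance. For large $k$ the second effect outweighs the first.

**Theorem 7.1** *There is an absolute constant $k_0$ for which the following holds. Let $h=0$ and $k\ge5$. Suppose that $\delta>\theta_{k-1}^{\rm bb}$, or that $k\ge k_0$ and $\delta>\theta_k^{\rm bb}$. Then $N^{\rm bb}\le CN_k$.*

The monitor is described in Appendix D.

## 8 Conclusion

For small fixed distances outside a discrete set, we have determined the number of uniformly sampled duels needed to refute WST. It is subquadratic in $m$, and its exponent increases if false alarms must be controlled under every sampling strategy.

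The results are asymptotic in $m$, and we have not optimized the constants. The constants in Theorem 7.1 come from the regularity lemma, and we claim computational efficiency only for Algorithm 2. The exact order remains open at the thresholds, for $\delta>\theta_2^\star$, and for black-box monitors with $h=0$ and $k<k_0$.

## Appendix A: Tools and thresholds

We use four standard facts.

**(F1)** Suppose values are recorded at certain duels, each selected before its outcome is seen. Suppose each value lies in an interval of length $b$ and has nonpositive mean given the past and the chosen pair. Then the probability that one of the first $K$ partial sums reaches $Kx$ is at most $\exp(-2Kx^2/b^2)$. This is the maximal Azuma–Hoeffding inequality, after padding with zeros.

**(F2)** Under $\pi_{\rm u}$, the first $K$ pairs of a fixed set $E$ to complete $j$ duels form a uniform $K$-subset of $E$, independent of the outcomes. Suppose each yields a value in $[-b,b]$ that depends on the pair and its first $j$ outcomes. Then the average value deviates from its expectation by more than $x$ with probability at most $4\exp(-Kx^2/(8b^2))$. This follows by applying the inequalities of Hoeffding (1963) once to the subset and once to the outcomes.

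Moreover, if $j$ is fixed, $t\to\infty$, $t/M\to0$ and $|E|(t/M)^j/j!\ge3K$, then these pairs are complete within $t$ duels with probability at least $1-e^{-K/4}$. Indeed, the expected number of complete pairs is eventually at least $2K$, and Chernoff's bound applies by negative association (Dubhashi and Ranjan 1998).

**(F3)** Let $\mathbf Z$ be the value of an $m\times m$ matrix martingale that starts at zero and has increments of norm at most $2$. The probability that $\|\mathbf Z\|\ge x$, while both predictable quadratic variations have norm at most $v$, is at most $2m\exp(-x^2/(2v+4x/3))$ (Tropp 2011). We also use the scalar case.

**(F4)** Call disjoint sets $V,V'$ *$\tau$-regular with density* $d\in[-1,1]$ for a matrix $\mathbf a$ if

$$\big|a(I,J)-d|I||J|\big|\le\tau|V||V'|\quad\text{for all }I\subseteq V,\ J\subseteq V'.$$

For each $\tau>0$ there is $R_0(\tau)$ such that every large margin matrix has an equipartition into $R\in[1/\tau,R_0(\tau)]$ classes, with all but $\tau R^2$ pairs of classes $\tau$-regular. This follows from Szemerédi's lemma for digraphs (Alon and Shapira 2004), applied to a tournament drawn from $\mathbf Q$. By Hoeffding's inequality, all signed block sums of that tournament are within $o(m^2)$ of those of $\mathbf a$ with high probability.

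*Proof of Corollary 4.3.* Let $h=0$. Substituting $x=\sinh^2(z/k)$ and $x=z/k$, respectively, gives

$$k^2\theta_k^{\rm tr}\to\max_{z>0}\frac{z^2}{\cosh^2z}=(0.6627\ldots)^2,\qquad
\frac1{k\theta_k^{\rm bb}}\to\min_{z>0}\Big(\frac1z+e^{z+1}\Big)=6.476\ldots\tag{3}$$

For $h>0$, the quantity $k^{-1}\ln(1/\theta_k^\star)$ tends to $\operatorname{arcosh}\frac{1+3\eta}{1-\eta}$ for $\star={\rm tr}$ and to $\ln\frac{1+\eta}{1-\eta}=\operatorname{arcosh}\frac{1+\eta^2}{1-\eta^2}$ for $\star={\rm bb}$. The second limit is smaller. Now apply Theorem 4.2. ∎

## Appendix B: Proofs of the lower bounds

**Lemma B.1** *Draw $a_{ij}$, $i<j$, independently from a fixed distribution $\mu$. If $\int\ell(a)\,d\mu>\delta$ and $\int\ell(-a)\,d\mu>\delta$, then $\operatorname{dist}(\mathbf Q)\ge\delta$ with probability $1-o(1)$.*

*Proof.* The loss of a fixed ranking is an average of $M$ independent variables in $[0,1]$, each with one of these two means. Apply Hoeffding's inequality and a union bound over the $m!$ rankings. ∎

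**Lemma B.2** *Consider two experiments with $H$ steps. In each step a pair is drawn uniformly and independently of the past, and a symbol is observed. Its conditional law given the past depends only on the* record *of that pair, that is, on its earlier symbols. Suppose these laws agree in the two experiments for records of length less than $s$. Suppose that otherwise the Kullback–Leibler divergence of the first from the second is at most $D$. If an event has probability at least $1/2$ in the first experiment and at most $\gamma$ in the second, then*

$$D\binom H{s+1}M^{-s}\ge\tfrac16\ln\gamma^{-1}.$$

*Proof.* By the chain rule, the total divergence is at most $D$ times the expected number of steps whose pair was drawn at least $s$ times before. Each such step is the last element of a set of $s+1$ steps with the same pair. The expected number of these sets is $\binom H{s+1}M^{-s}$. By data processing, the divergence is at least $\frac12\ln\gamma^{-1}-\ln2\ge\frac16\ln\gamma^{-1}$. ∎

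*Proof of Theorem 5.1 for trusting monitors.* By continuity, there are $x\in(\eta,1)$ and $\eta<u<v<1$ such that

$$f(a)=\mathcal T_{k-1}\Big(\frac{u+v-2a}{v-u}\Big),\qquad p=\frac2{1+f(-x)}$$

satisfy $p\,\ell(-x)>\delta$. Let $u=z_0<\dots<z_{k-1}=v$ be the points with $f(z_j)=(-1)^j$. Let $\Lambda_j$ be the value at $-x$ of the Lagrange basis polynomial of $z_j$. It has sign $(-1)^j$. Interpolating $1$ and $f$ gives $\sum\Lambda_j=1$ and $\sum|\Lambda_j|=f(-x)$.

Let $\mu$ put mass $p$ on $-x$ and mass $p|\Lambda_j|$ on $z_j$ for odd $j$. Let $\mu_0$ put mass $p\Lambda_j$ on $z_j$ for even $j$. Both are probability measures, and by the interpolation formula their first $k-1$ moments agree.

If $h>0$, replace $\mu$, if necessary, by a mixture of $\mu$ and $\mu_0$, so that the mass at $-x$ lies in $(\delta,1/2)$. If $h=0$, note that $\int(\ell(-a)-\ell(a))\,d\mu=\int a\,d\mu_0>0$. In both cases Lemma B.1 applies to $\mu$. Margins drawn from $\mu_0$ always give a relation in $\mathcal Q_m^h(\mathrm{WST})$.

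The law of the first $k-1$ outcomes of a pair depends only on the first $k-1$ moments. So Lemma B.2 applies to the event $\{T\le N\}$ with $H=N$, $s=k-1$ and $D=\ln(2/(1-v))$. It gives $N^k\ge cM^{k-1}\ln\gamma^{-1}$. ∎

For black-box monitors we use *proposal schemes*. In such a scheme the margins $a_{ij}$, $i<j$, are independent and identically distributed. At each step a uniform pair is proposed. It is accepted with a probability that depends only on its margin and its record. An accepted pair is compared, and the symbol of the step is the outcome. Otherwise the symbol is "declined". The monitor sees only the duels.

Given the margins, the accepted pairs are chosen from past outcomes and private randomness, so they form a sampling strategy. Since the likelihood factorizes over pairs, the conditional law of a symbol given all earlier proposals and symbols depends only on the record $\omega$ of its pair. This law is described by the acceptance probability $\rho(\omega)$ and the mean outcome $b(\omega)$ given acceptance.

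**Lemma B.3** (simulation) *Let $\eta<b_-\le b_+<1$. There are $c'\in(0,1/2)$ and $D<\infty$ such that the following holds for every $s\ge1$. Suppose a scheme satisfies $0<\rho(\omega)\le c'/s$ for all $\omega$, and $b(\omega)\in[b_-,b_+]$ for $|\omega|<s$. Then there is a second scheme, with all margins in $(\eta,1)$, such that the conditional laws agree for $|\omega|<s$ and have divergence at most $D$ otherwise.*

*Proof.* Choose $\eta<u<b_-$ and $b_+<v<1$. For $|\omega|<s$, the number $\alpha(\omega)=(b(\omega)-u)/(v-u)$ lies in $[\alpha_0,1-\alpha_0]$ for a constant $\alpha_0>0$. Put $c'=\alpha_0(1-v)/2$.

In the second scheme, each margin is $u$ or $v$ with probability $1/2$. Let $p(\omega)$ be the posterior probability of $v$. For $|\omega|<s$, define the acceptance probabilities recursively as

$$\rho(\omega)\frac{\alpha(\omega)}{p(\omega)}\ \text{ for margin }v,\qquad
\rho(\omega)\frac{1-\alpha(\omega)}{1-p(\omega)}\ \text{ for margin }u .$$

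The overall acceptance probability is then $\rho(\omega)$. Given acceptance, the margin is $v$ with probability $\alpha(\omega)$, so the mean outcome is $b(\omega)$.

To see that the displayed numbers are at most $1$, we show by induction that

$$\min\{p(\omega),1-p(\omega)\}\ge c'(1-|\omega|/s).$$

For $|\omega|<s$ the right-hand side is at least $c'/s\ge\rho(\omega)$. The bound holds for the empty record. After a duel with outcome $X$, the posterior probabilities are $\alpha(1+Xv)/(1+Xb)$ and $(1-\alpha)(1+Xu)/(1+Xb)$. Both are at least $c'$. After a declined proposal, $p$ becomes $(p-\rho\alpha)/(1-\rho)\ge p-c'/s$, and the same bound holds for $1-p$. This completes the induction.

For $|\omega|\ge s$, accept with probability $\rho(\omega)$ regardless of the margin. The mean outcome lies in $[u,v]$, so $D=\ln(2/(1-v))$ suffices. ∎

Conditionally on its margins, the second scheme consists of a relation in $\mathcal Q_m^h(\mathrm{WST})$ and a sampling strategy. Hence a black-box monitor raises an alarm in it with probability at most $\gamma$.

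*Proof of Theorem 5.1 for black-box monitors.* Choose $x\in(\eta,1)$ and $p$ with

$$\delta/\ell(-x)<p<1/P_{k-1}^{\rm bb}(-x),$$

and with $p<1/2$ if $h>0$. Let $\mu$ put mass $p$ on $-x$ and mass $1-p$ on $z=\eta+(1-\eta)/(k-1)$. Since $P_{k-1}^{\rm bb}(z)=0$, we have $\int P_{k-1}^{\rm bb}\,d\mu<1$. Equivalently,

$$\int(a-\eta)(1-a)^{k-2}\,d\mu>0 .$$

So the posterior mean $b_-$ after $k-2$ losses exceeds $\eta$. Losses lower the posterior mean and wins raise it. Hence it lies in $[b_-,z]$ after any sequence of at most $k-2$ duels. In particular $\int a\,d\mu>0$, and Lemma B.1 applies.

Take $s=k-1$, draw the margins from $\mu$, and accept every proposal with probability $\rho=c'/s$. The resulting strategy is $\pi_{\rm u}$. By Markov's inequality, $H=\lceil20N/\rho\rceil$ proposals contain $N$ duels with probability at least $0.95$. A monitor that detects distance $\delta$ within $N$ duels thus raises its alarm within $H$ proposals with probability at least $1/2$. Lemmas B.3 and B.2 give $H^k\ge cM^{k-1}\ln\gamma^{-1}$. ∎

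*Proof of Theorem 5.2.* Fix $p\in(\delta,1/2)$. Let each margin be $-1/7$ with probability $p$ and $3/7$ otherwise. Take $c'$ from Lemma B.3 for $[b_-,b_+]=[1/7,3/7]$, and put $s=\lceil\ln M\rceil$ and $\rho=c'/s$. Accept pairs with negative margin with probability $\rho/2$, and the others with probability $\rho$. Given the margins, the strategy has the stated form.

The posterior odds of a negative margin start below $1$. A loss multiplies them by $\frac12\cdot\frac{8/7}{4/7}=1$, a win by less, and a declined proposal by at most $1/(1-\rho)$. For $|\omega|<s$ they are therefore at most $2$, and at most $1$ given acceptance. So $b(\omega)\in[1/7,3/7]$.

Let $N=\lfloor c'M/1000\rfloor$ and $H=\lceil20N/\rho\rceil\le(s+1)M/e^3$. These proposals contain $N$ duels with probability at least $0.9$. If the claim failed at time $N$, then by Lemma B.1 the alarm would occur within $H$ proposals with probability at least $1/2$. But

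$$\binom H{s+1}M^{-s}\le Me^{-2(s+1)}\le1/M,$$

which contradicts Lemmas B.3 and B.2. ∎

## Appendix C: Proofs for Section 6

*Proof of Theorem 6.1.* Apply Hoeffding's inequality to the first $mL^2$ duels and take a union bound over rankings. With probability $1-o(1)$, for every $r$, the average outcome oriented by $r$ is within $L^{-1/4}$ of the average margin on $E_r$.

Under WST, the true ranking has average margin equal to the average of $|a_{ij}|$. Hence the average of $\max\{-a_{ij},0\}$ on $E_{\hat r}$ is $o(1)$. Since $P_k^{\rm tr}(a)\le1+C\max\{-a,0\}$ for $|a|>\eta$, the average of $P_k^{\rm tr}(a_{ij})$ on $E_{\hat r}$ is at most $1+o(1)$.

If $\operatorname{dist}(\mathbf Q)\ge\delta$, then by (1) this average is at least $\delta/\theta_k^{\rm tr}>1$, whatever $\hat r$ is. The recorded values are bounded and unbiased for $P_k^{\rm tr}(a_{ij})$. Now (F2) gives both error bounds and the time bound $mL^2+O((M^{k-1}K)^{1/k})=O(N_k)$. ∎

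For a ranking $r$, let $S^r_{ij}=\operatorname{sign}(r_j-r_i)$. The symbol $\circ$ denotes the entrywise product.

**Lemma C.1** *For every matrix $\mathbf G$ we have $\|\mathbf S^r\circ\mathbf G\|_*\le L\|\mathbf G\|_*$. In particular, $\|\mathbf S^r\|_*\le Lm$.*

*Proof.* Write each $r_i-1$ with $L$ binary digits. Let $\mathbf G_l$ keep the entries of $\mathbf G$ whose two indices share the first $l-1$ digits, with zeros elsewhere. It is an average of conjugates of $\mathbf G$ by diagonal sign matrices, so $\|\mathbf G_l\|_*\le\|\mathbf G\|_*$. Let $\mathbf D_l$ be diagonal, with entry $+1$ or $-1$ according as the $l$-th digit is $0$ or $1$. Then $\mathbf S^r\circ\mathbf G=\frac12\sum_{l=1}^L(\mathbf D_l\mathbf G_l-\mathbf G_l\mathbf D_l)$. ∎

*Proof of Proposition 6.2.* Under $\pi_{\rm u}$ we have $\mathbb E\mathbf n=\lambda(\mathbf 1\mathbf 1^\top-\mathbf I)$, and the windows are fixed before the second batch. Since $\lambda m\ge L^{16}$ and $\lambda w\ge L^{14}$, part (b) follows from (F3) with $v=\lambda m$ and from Chernoff's bound.

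For (a), let $r$ be the true ranking. In either batch, $\mathbf Z=\mathbf y-\mathbf n\circ\mathbf a$ is the value of a martingale. Its quadratic variations are dominated by the diagonal matrix of row sums of $\mathbf n$. By (F3), with probability $1-o(1)$, either the algorithm gives up or both of the following hold:

- In the first batch, $\|\mathbf Z\|\le L^{-7}\lambda m$.
- In the second batch, $|Z(i,W)|\le g$ for every arm $i$ and each of its windows $W$.

Assume that these hold and that the algorithm does not give up. The rest of the proof is deterministic.

*Step 1: $\hat r$ is accurate on average.* Let $\boldsymbol\Delta=\mathbf S^r\circ(\mathbf S^r-\hat{\mathbf S})$. Its entries are $|S^r_{ij}-\hat S_{ij}|$, and $\|\boldsymbol\Delta\|_*\le2L^2m$. As $\mathbf S^r$ is feasible,

$$\eta\langle\mathbf n,\boldsymbol\Delta\rangle\le\langle\mathbf n\circ\mathbf a,\mathbf S^r-\hat{\mathbf S}\rangle\le-\langle\mathbf Z,\mathbf S^r-\hat{\mathbf S}\rangle\le2\lambda m^2L^{-6}.$$

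Balance gives $\lambda\sum\Delta_{ij}\le\langle\mathbf n,\boldsymbol\Delta\rangle+2\lambda m^2L^{-5}$, so $\sum\Delta_{ij}=O(m^2L^{-5})$.

Put $x_i=(m+1-\sum_j\hat S_{ij})/2$. The same formula with $\mathbf S^r$ gives $r_i$, so $\sum|x_i-r_i|\le\frac12\sum\Delta_{ij}$. The ranking $\hat r$ sorts the $x_i$, so it minimizes $\sum|x_i-\hat r_i|$ among rankings. Hence

$$\sum_i|\hat r_i-r_i|=O(m^2L^{-5}).\tag{4}$$

From now on $\mathbf n$ and $\mathbf y$ refer to the second batch. Balance implies

$$n(I,I)\le\lambda(|I|+L^{-7}m)|I|\le g|I|/4\quad\text{whenever }|I|=O(mL^{-3}).\tag{5}$$

*Step 2: few arms are removed.* The matrix $\frac12\mathbf S^r\circ(\mathbf S^r-\mathbf S^{\hat r})$ indicates the pairs on which $r$ and $\hat r$ disagree. Its nuclear norm is at most $L^2m$. The number of these pairs is at most the sum in (4) (Diaconis and Graham 1977). By balance, they receive $O(\lambda m^2L^{-5})$ duels. Thus there is a positive integer $f=O(mL^{-3})$ such that all but $f$ arms take part in at most $g$ of these duels.

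Each such arm has $y(i,W_i^+)\ge\eta\lambda w/2-2g-g=5g$, and likewise $y(i,W_i^-)\le-5g$. So the window rule removes at most $f$ arms. Suppose that at least $2f$ arms are removed in total, and let $I$ contain the first $2f$. At least $f$ of them have more than $g$ duels within $I$, contradicting (5). Since $2f\le w$, no alarm is raised.

*Step 3: every remaining arm is accurately placed.* Let $F_s$ be the set of remaining arms with $|r_i-\hat r_i|>sw$. By (4), $|F_1|=O(mL^{-3})$. Let $s\ge1$ and $i\in F_{s+1}$. By symmetry, assume $r_i>\hat r_i+(s+1)w$.

Then $W_i^+$ exists. Every remaining $j\in W_i^+\setminus F_s$ satisfies $r_j\le\hat r_i+(s+1)w<r_i$, so $a_{ij}<0$. Arm $i$ has at most $g$ duels with removed arms. Therefore

$$4g\le y(i,W_i^+)\le g+g+n(i,F_s).$$

Summing over $i$ and using (5) gives $2g|F_{s+1}|\le n(F_s,F_s)\le g|F_s|/4$. Hence $F_{L+1}=\emptyset$, and so $E\subseteq E_r$. ∎

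*Proof of Theorem 6.3.* Under WST, suppose that all pairs in $E$ have positive margin, hence margin above $\eta$. By (F1), the alarm condition for given $k,K$ has probability at most $\gamma/(8k^2K^2)$. These bounds sum to less than $\gamma/2$. Together with Proposition 6.2(a), this proves validity.

Now let $\operatorname{dist}(\mathbf Q)\ge\delta$ and $\pi=\pi_{\rm u}$. With probability $1-o(1)$, Algorithm 1 raises the alarm or returns $E$. In the latter case, the average loss on $E$ is at least $\delta-o(1)$. By (1) and (2), the average of $\mathbb E\psi_k$ on $E$ is at least a constant $\zeta>0$. Take $K=\lceil C\ln\gamma^{-1}\rceil$ with $C$ large. By (F2), with probability at least $1-\gamma/2$ the first $K$ values of order $k$ arrive within $O(N_k)$ duels and sum to at least $\zeta K/2$. This exceeds the alarm threshold.

The optimization in Algorithm 1 is a semidefinite program, and solving it to additive accuracy $1$ does not affect (4). All other steps clearly take polynomial time. ∎

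## Appendix D: Proof of Theorem 7.1

Here $\eta=0$, and we write $\theta_j=\theta_j^{\rm bb}$. By (3), we can fix $k_0\ge5$ such that

$$115(\theta_{k-1}-\theta_k)\le\theta_k\quad\text{for all }k\ge k_0.\tag{6}$$

### D.1 A graph-theoretical lemma

An arc $x\to y$ of a digraph is *deep* if there is a path $x\to x_1\to x_2\to y$ through four distinct vertices. Otherwise it is *shallow*.

**Lemma D.1** *Consider an acyclic digraph on $R$ vertices, and call a non-adjacent pair of vertices a gap. If there are $G$ gaps, then at most $115G+7R$ arcs are shallow.*

*Proof.* Number the vertices topologically. At most $7R$ arcs $x\to y$ have length $l=y-x\le7$. Consider a shallow arc with $l\ge8$.

Suppose $x$ forms a gap with at least $l/4$ vertices between $x$ and $y$. Then $l$ is at most four times the number of gaps with left end $x$. So there are at most $4G$ such arcs in total. The same holds with $y$ in place of $x$.

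For every other shallow arc, at least $l/2-1$ vertices $z$ satisfy $x\to z\to y$. No two of them are adjacent. Hence the interval $[x,y]$ contains at least $(l/2-1)(l/2-2)/2\ge3l^2/64$ gaps. Among these intervals, greedily select disjoint ones in order of decreasing length. Their lengths satisfy $\sum l_j^2\le64G/3$.

Each interval under consideration meets a selected interval that is at least as long. A selected interval of length $l_j$ thus accounts for at most $\binom{3l_j+1}2\le5l_j^2$ arcs. This gives at most $107G$ further arcs. ∎

### D.2 The monitor

Let $\theta=\theta_{k-1}$ if $\delta>\theta_{k-1}$, and $\theta=\theta_k$ otherwise. Put

$$\xi=(\delta-\theta)/3,\qquad\zeta=2^{-k}c_k\xi,\qquad\beta=\xi^2/4,\qquad\nu=\min\{\zeta,\beta\}/4 .$$

Choose, in this order, $\tau$ sufficiently small, $C_1$ sufficiently large, and $C_2$ sufficiently large. All three depend only on $k$ and $\delta$. Set

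$$K=\lceil C_1\ln\gamma^{-1}\rceil,\quad t=\lceil C_2(M^{k-1}K)^{1/k}\rceil,\quad\lambda=t/M,\quad K'=\lceil C_1/\lambda\rceil .$$

Since $k\ge5$, we have $K'\to\infty$, $K'^2=o(m)$, $K'=o(\lambda m)$ and $mL^2=o(\lambda^2M)$. The monitor observes four phases of $t$ duels each, counting duels afresh in every phase. Note that $4t\le CN_k$.

**Phase 1.** Search for an equipartition into $R\in[1/\tau,R_0(\tau/4)]$ classes such that all but $\tau R^2$ pairs of classes are $\tau/2$-regular for $\mathbf y/\lambda$. Give up if there is none. Otherwise fix a density $d$ for each regular pair, with opposite signs for its two orders. Draw an arc $V\to V'$ if $d\ge\beta$, and call the pair *neutral* if $|d|<\beta$.

**Phase 2.** For each neutral pair of classes, collect the first $mL^2$ pairs of arms between them that complete two duels. For each arc $V\to V'$, collect from $V\times V'$ the first $K'$ pairs that complete $k-1$ duels, and the first $K$ pairs that complete $k$ duels.

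**Phase 3.** For each deep arc, fix a path $V\to V_1\to V_2\to V'$. For each of its $K$ collected pairs $(i,j)$, let $I_i$ be the first $K'$ distinct opponents of $i$ in $V_1$. Let $J_j$ be the first $K'$ distinct opponents of $j$ in $V_2$. Keep the first duel with each opponent.

**Phase 4.** Let $I,J$ be disjoint sets of size at least $K'$, determined before this phase. Call $I'\subseteq I$ and $J'\subseteq J$ *large* if $|I'|\ge\nu|I|$ and $|J'|\ge\nu|J|$. Say that $(I,J)$ is *confirmed* if, in this phase, $n(I,J)\le2\lambda|I||J|$ and

$$y(I',J')\ge\tfrac12\beta\nu^2\lambda|I||J|\quad\text{for all large }I',J'.$$

A pair $(i,j)$ from Phase 3 is *certified* if three conditions hold: the average kept outcome of $i$ against $I_i$ is at least $\beta/2$, that of $J_j$ against $j$ is at least $\beta/2$, and $(I_i,J_j)$ is confirmed.

At the end, the monitor raises the alarm if one of the following rules applies. A rule is skipped if its data are incomplete.

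- **(A1)** For some neutral pair, the average of $X_1X_2$ exceeds by at least $\beta$ the maximum, over rankings $r$, of the average of $X_2$ oriented by $r$.
- **(A2)** There is a directed cycle of classes all of whose arcs $(V,V')$ are confirmed.
- **(A3)** For some arc $V\to V'$, its $K'$ pairs are disjoint, their sets of endpoints $I\subseteq V$ and $J\subseteq V'$ form a confirmed pair, and their average of $\psi_{k-1}$ is at least $\zeta$.
- **(A4)** For some deep arc, at least $(1-\nu)K$ of its $K$ pairs are certified, and the average of $\psi_k$ over all $K$ pairs is at least $\zeta$.

The number of pairs $(I,J)$ examined is bounded independently of $m$.

### D.3 Validity under every strategy

Let $\mathbf Q$ be WST with true ranking $r$. Say that $r$ *separates* $(I,J)$ if there are no large $I',J'$ with all of $J'$ above all of $I'$.

If $r$ does not separate $(I,J)$, fix such $I',J'$ before Phase 4. All margins on $I'\times J'$ are negative. Since $\lambda|I||J|\to\infty$, (F1) shows that $(I,J)$ is confirmed with probability $o(1)$. We may therefore assume that $r$ separates every confirmed pair.

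*Rule (A1).* Orient outcomes by $r$. The value $(X_1-1)X_2$ has nonpositive conditional mean. By (F1), its average is below $\beta$ with probability $1-o(1)$, and then the rule does not apply.

*Rule (A2).* If $r$ separates $(V,V')$, then the median arm of $V$ is above the median arm of $V'$, because $\nu\le1/2$. This cannot hold around a cycle.

*Rule (A3).* Suppose that $p$ of the $K'$ disjoint pairs $(i,j)$ are *reversed*, meaning that $j$ is above $i$. Sort these pairs by $r_i$. The arms $j$ of the first $\lceil p/2\rceil$ pairs are above the arms $i$ of the last $\lceil p/2\rceil$ pairs. Separation therefore gives $p<2\nu K'\le\zeta K'/2$. Each reversed pair contributes at most $1$ to the sum of $\psi_{k-1}$. By (F1), the other pairs contribute less than $\zeta K'/2$ with probability $1-o(1)$.

*Rule (A4).* By (F1), with probability $1-o(1)$ the kept outcomes of $i$ against arms above it sum to at most $\beta K'/4$. So if $(i,j)$ is certified, at least $\beta K'/4\ge\nu K'$ arms of $I_i$ are below $i$. Likewise, at least $\nu K'$ arms of $J_j$ are above $j$. If $j$ were above $i$, then $r$ would not separate $(I_i,J_j)$. Hence certified pairs are not reversed, and reversed pairs contribute at most $\nu K<\zeta K/2$ to the sum of $\psi_k$. By (F1), the other pairs contribute at least $\zeta K/2$ with probability at most $e^{-\zeta^2K/8}$.

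The total false alarm probability is at most $R_0(\tau/4)^2e^{-\zeta^2K/8}+o(1)\le\gamma$.

### D.4 Detection under uniform sampling

Let $\operatorname{dist}(\mathbf Q)\ge\delta$ and $\pi=\pi_{\rm u}$. Apply Hoeffding's inequality and a union bound over at most $4^m$ pairs of sets. With probability $1-o(1)$, Phase 1 satisfies $|y(I,J)/\lambda-a(I,J)|\le M/L$ for all disjoint $I,J$. By (F4) a partition is then found, and its regular pairs are $\tau$-regular for $\mathbf a$ with the chosen densities. We condition on this partition.

**Lemma D.2** *Let $V\to V'$ be an arc. Let $(I,J)=(V,V')$, or let $I\subseteq V$ and $J\subseteq V'$ be independent uniform $K'$-subsets. Then $(I,J)$ is confirmed with probability $1-o(1)$.*

*Proof.* Put $G_{ij}=a_{ij}-d$. Let $\Gamma(I,J)$ be the average of $G_{ij}G_{ij'}G_{i'j}G_{i'j'}$ over $i,i'\in I$ and $j,j'\in J$. By regularity, the average of $G_{ij}f(i)f'(j)$ over $V\times V'$ is at most $4\tau$ in absolute value whenever $|f|,|f'|\le1$. Fixing $i',j'$ and using $|G_{ij}|\le2$, we obtain $\Gamma(V,V')\le32\tau$.

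If $I,J$ are sampled with replacement, then $\Gamma(I,J)$ has mean $\Gamma(V,V')+O(1/K')$. Its variance is $O(1/K')$, since changing one sample changes it by $O(1/K')$. Repetitions have probability $o(1)$, because $K'^2=o(m)$. So in both cases of the lemma, $\Gamma(I,J)\le33\tau$ with probability $1-o(1)$.

Two applications of the Cauchy–Schwarz inequality now give, for all large $I',J'$,

$$a(I',J')\ge\big(\beta\nu^2-(33\tau)^{1/4}\big)|I||J|\ge\tfrac34\beta\nu^2|I||J| .$$

Let $v=\lambda|I||J|\ge C_1(|I|+|J|)/2$. By the scalar case of (F3), the required inequality for $y(I',J')$ fails with probability at most $2\exp(-\beta^2\nu^4v/48)$. For large $C_1$, the union bound over the $2^{|I|+|J|}$ choices is $o(1)$. Finally, $n(I,J)\le2v$ with probability $1-o(1)$ by Chernoff's bound. ∎

We claim that at least one of the following cases occurs. Losses on an arc are taken in its direction.

1. Some neutral pair has average $a_{ij}^2$ at least $4\beta$.
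2. The digraph of classes has a cycle.
3. Some arc has average loss at least $\theta_{k-1}+\xi$.
4. Some deep arc has average loss at least $\theta_k+\xi$.

Suppose not, and rank the arms class by class in topological order. Pairs within a class or between irregular classes form an $O(\tau)$ fraction of all pairs. Each neutral pair of classes has average loss at most $2\sqrt\beta=\xi$. If $\theta=\theta_{k-1}$, the ranking therefore has average loss at most $\theta+\xi+O(\tau)$. If $\theta=\theta_k$, Lemma D.1 and (6) bound its average loss by

$$\frac{\theta_k\big(\binom R2-G\big)+(\theta_{k-1}-\theta_k)(115G+7R)}{\binom R2}+\xi+O(\tau)\le\theta+\xi+O(\tau).$$

For small $\tau$ this is less than $\delta$, a contradiction.

It remains to show that each case triggers the corresponding rule. By (F2) and the choice of $C_2$, the data for that rule are complete except with probability $e^{-K/4}+o(1)$.

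*Case 1.* Let $(V,V')$ be the neutral pair, and let $r$ be any ranking. Split $V$ into $s=\lceil\tau^{-1/2}\rceil$ nearly equal groups that are consecutive in $r$. For each group, apply regularity to the arms of $V'$ above the whole group, and to those below it. Each arm of $V'$ lies within the range of at most one group. So the average margin oriented by $r$ is at most $\beta+2s\tau+1/s+o(1)\le2\beta$.

By (F2) and a union bound over rankings, with probability $1-o(1)$ the maximum in (A1) is at most $2\beta+o(1)$, while the average of $X_1X_2$ is at least $4\beta-o(1)$. So (A1) applies.

*Case 2.* By Lemma D.2, rule (A2) applies with probability $1-o(1)$.

*Case 3.* By (1) and (2), the average of $\mathbb E\psi_{k-1}$ over the arc is at least $2\zeta$. Here we use $\theta_{k-1}\le1$ and $c_{k-1}\ge c_k$. The $K'$ collected pairs are disjoint with probability $1-o(1)$. Given this, their sets of endpoints are independent and uniform. By (F2) and Lemma D.2, rule (A3) applies with probability $1-o(1)$.

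*Case 4.* Again the average of $\mathbb E\psi_k$ over the arc is at least $2\zeta$. By regularity, at most a fraction $4\tau/\beta$ of the arms $i\in V$ have average margin below $3\beta/4$ against $V_1$. The same bound holds for the arms $j\in V'$ against which $V_2$ has average margin below $3\beta/4$. Take $8\tau/\beta\le\nu/2$.

By (F2), except with probability $4e^{-\nu^2K/32}+4e^{-\zeta^2K/8}$, at most $\nu K$ collected pairs contain such an arm and the average of $\psi_k$ is at least $\zeta$. For every other collected pair, $I_i$ and $J_j$ are independent uniform subsets. By (F2) and Lemma D.2, that pair is certified with probability $1-o(1)$. So (A4) applies.

For large $C_1$, the failure probability is at most $\gamma$ in every case. ∎

## References

Aiyer, S., & Shao, H. (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.

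Alon, N., & Kahale, N. (1997). A spectral technique for coloring random 3-colorable graphs. *SIAM Journal on Computing, 26*(6), 1733–1748.

Alon, N., & Shapira, A. (2004). Testing subgraphs in directed graphs. *Journal of Computer and System Sciences, 69*(3), 354–382.

Bender, M. A., & Ron, D. (2002). Testing properties of directed graphs: Acyclicity and connectivity. *Random Structures & Algorithms, 20*(2), 184–205.

Bengs, V., Busa-Fekete, R., El Mesaoudi-Paul, A., & Hüllermeier, E. (2021). Preference-based online learning with dueling bandits: A survey. *Journal of Machine Learning Research, 22*(7), 1–108.

Blanchard, G., Carpentier, A., & Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics, 12*(2), 3713–3735.

Chatterjee, S., & Bhattacharya, B. B. (2026). Transitivity in inhomogeneous random tournaments. arXiv:2606.02340.

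Chung, F. R. K., Graham, R. L., & Wilson, R. M. (1989). Quasi-random graphs. *Combinatorica, 9*, 345–362.

Diaconis, P., & Graham, R. L. (1977). Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B, 39*(2), 262–268.

Dubhashi, D., & Ranjan, D. (1998). Balls and bins: A study in negative dependence. *Random Structures & Algorithms, 13*(2), 99–124.

Haddenhorst, B., Bengs, V., & Hüllermeier, E. (2021). On testing transitivity in online preference learning. *Machine Learning, 110*, 2063–2084.

Hazan, E., Kale, S., & Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. In: Proceedings of the Conference on Learning Theory (COLT).

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Imbens, G., Masoero, L., Rakhlin, A., Richardson, T. S., & Vijaykumar, S. (2026). Demonstration experiments. arXiv:2603.06941.

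Iverson, G., & Falmagne, J. C. (1985). Statistical issues in measurement. *Mathematical Social Sciences, 10*(2), 131–153.

Juditsky, A., & Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *The Annals of Statistics, 30*(2), 498–527.

Kania, L., Wasserman, L., & Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.

Raskhodnikova, S., Ron, D., Shpilka, A., & Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing, 39*(3), 813–842.

Sandoval, R. J., Waudby-Smith, I., & Jordan, M. I. (2026). Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925.

Singh, R., & Davidov, O. (2026). Testing for lack of fit in paired comparison data. arXiv:2604.00426.

Slater, P. (1961). Inconsistencies in a schedule of paired comparisons. *Biometrika, 48*, 303–312.

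Toyoda, M. (2026). A likelihood-ratio test for verifying weak stochastic transitivity. arXiv:2609.06608.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability, 16*, 262–270.

Wu, Y., & Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics, 47*(2), 857–883.
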